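# Strong Duality in Complex Quadratic Optimization with Any Number of Quadratic Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of an indefinite quadratic function of complex variables subject to any number of quadratic equations. Assuming that the feasible set lies in no complex affine hyperplane, we determine all constraint systems for which strong duality holds for every objective. The feasible set may be reducible. The constraints must span all Hermitian quadratic equations valid on it. The components of its homogenization must come from an explicit list and be joined in a tree along real subspaces, subject to a condition on the paths of the tree. Equivalently, we classify the linear sections of the complex positive semidefinite cone that are generated by rank-one matrices. The theorem of Beck and Eldar on two inequality constraints corresponds to the first entry of the list. For three or more inequalities we obtain only a sufficient condition.

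## 1 Introduction

This paper concerns the problem

$$(QmP_{\mathbb C})\qquad \min_{z\in\mathbb C^n}\{f_0(z): f_1(z)=\dots=f_m(z)=0\},$$

where $f_j(z)=(z;1)^*M_j(z;1)$ and the $M_j$ are Hermitian. With $E=\operatorname{diag}(0,\dots,0,1)$, its Lagrangian dual is

$$(D_{\mathbb C})\qquad \max_{\lambda\in\mathbb R,\ \alpha\in\mathbb R^m}\Big\{\lambda: M_0-\lambda E-\sum_j\alpha_jM_j\succeq0\Big\}.$$

We say that *strong duality* holds if $(D_{\mathbb C})$ attains the primal value whenever that value is finite.

Using the complex S-lemma of Fradkov and Yakubovich [10], Beck and Eldar [4, Theorem 2.2] proved strong duality for every objective under two strictly feasible inequality constraints. Huang and Zhang [14] gave a constructive proof. With three constraints a gap can occur, and Ai, Liang and Yuan [2] showed how to detect it for a given objective. We ask which systems, of any size, have no gap for any objective.

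Over the reals, the answer for equations is known. Blekherman, Smith and Velasco [7] showed that the admissible irreducible sets are the varieties of minimal degree. Blekherman, Sinn and Velasco [6] treated reducible sets, which by Eisenbud, Green, Hulek and Popescu [8] are such varieties joined along linear spaces. Argue, Kılınç-Karzan and Wang [3] settled the case of two real inequalities. Known complex examples include chordal sparsity patterns [1], block Toeplitz and Kalman–Yakubovich–Popov structures [12, 16], and certain trigonometric moment problems [11]. We know of no published classification in the complex case.

Section 2 states such a classification. Section 3 describes how the components of the feasible set can fit together. Unlike in the real case, a tree of admissible components joined along subspaces need not be admissible, and we identify the exact obstruction. Section 4 determines the components. The appendices verify the entries of the list and state the results we quote.

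Several tools are borrowed. Projection from points of a variety is classical [9] and was applied to sums of squares in [5]. Trees of components come from chordal graphs and from [8]. Splitting a matrix by a Schur complement underlies [1] and Hildebrand's intertwining construction [12], which our gluing operation extends.

**Notation:** A *cone* is a closed subset of $\mathbb C^N$ invariant under complex scalars. Spans are complex unless stated otherwise. Irreducibility and components refer to the real Zariski topology, except for complex varieties. *Generic* means outside a proper algebraic subset. We write $A(z)=z^*Az$.

For a real subspace $T$, put $\mathbb CT=\{\lambda t:\lambda\in\mathbb C,\ t\in T\}$ and $P(T)=T\cap iT$. In a suitable basis of its span, $T=\mathbb R^b\oplus\mathbb C^k$. The Hermitian forms on this span that vanish on $T$ are $i$ times the real skew $b\times b$ matrices, and $\mathbb CT$ is their zero set. We call $T$ *full* if $b\le1$, that is, if $\mathbb CT=\operatorname{span}T$, and *thin* otherwise.

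A cone is *real modulo* a complex subspace $P$ if its image in $\mathbb C^N/P$ lies in $\mathbb CR$ for a real subspace $R$ with $R\cap iR=0$.

## 2 Strong Duality for $(QmP_{\mathbb C})$

We first state the classification, then connect it with duality and give two examples.

### 2.1 The classification

For a cone $X$, let $K(X)$ be the set of sums of matrices $zz^*$ with $z\in X$; this set is closed. Let $L(X)$ be its real span, and let $\mathcal I(X)=L(X)^\perp$ be the space of Hermitian forms vanishing on $X$. We call $X$ *exact* if every positive semidefinite matrix in $L(X)$ belongs to $K(X)$. The rank-one generated linear sections of the semidefinite cone are precisely the sets $K(X)$ with $X$ exact.

**Definition 2.1.** The *basic cones* are the following sets and their images under injective linear maps.

(a) The common zero set of at most two Hermitian forms.

(b) The set
$$\big\{(\tau_0^{a_j-i}\tau_1^iw_j)_{1\le j\le r,\ 0\le i\le a_j}:\ \tau\in\mathbb R^2\setminus0,\ w\in\mathbb C^r,\ w^*Q(\tau)w=0\big\}.$$
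Here $a_j\ge0$ and $D=\sum a_j\ge1$. The matrix $Q$ is Hermitian, and $Q_{jk}$ is a binary form of degree $a_j+a_k-D+1$ (zero if this is negative). The choice $Q=0$ is allowed.

(c) The set of $z$ for which $Fz$ and $\overline{Gz}$ are linearly dependent, where $F,G$ are matrices of equal size.

(d) A set $\mathbb CY$, where $Y$ spans a real subspace $U$ over $\mathbb R$ and is the real cone of an irreducible variety of minimal degree with Zariski dense real points. Every quadratic form on $U$ vanishing on $Y$ is required to be the restriction of a Hermitian form.

(e) The preimage under a linear map of one of the two cones
$$\Sigma_1=\{u\otimes x:u\in\mathbb C^2,\ x\in\mathbb R^3\},\qquad \Sigma_2=\operatorname{cl}\{\lambda(1,t,t^2)\otimes(1,\bar t):\lambda,t\in\mathbb C\}.$$

**Definition 2.2.** A union of cones $X'\cup X''$ is a *gluing* if there is a real subspace $T\subset X'\cap X''$ such that
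$$\operatorname{span}X'\cap\operatorname{span}X''=\operatorname{span}T,$$
and either $T$ is full or $X''$ is real modulo $P(T)$.

**Theorem 2.1 (Classification of exact cones).** *A cone is exact if and only if it is obtained from basic cones by finitely many gluings.*

This follows from Lemma 3.1, Theorems 3.1 and 4.1, and Lemma A.1.

**Theorem 2.2 (Strong duality with any number of equations).** *Suppose that the feasible set of $(QmP_{\mathbb C})$ lies in no complex affine hyperplane. Let $X$ be the closure of $\{\lambda(z;1):\lambda\in\mathbb C,\ z\text{ feasible}\}$. Then strong duality holds for every $f_0$ if and only if*

1. *$M_1,\dots,M_m$ span $\mathcal I(X)$ over $\mathbb R$, and*
2. *$X$ is obtained from basic cones by finitely many gluings.*

**Proof:** Strong duality for every $f_0$ means that each Hermitian form nonnegative on $X$ is a positive semidefinite form plus a real combination of $M_1,\dots,M_m$.

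Let $K=\{Z\succeq0:\operatorname{Tr}(M_jZ)=0,\ 1\le j\le m\}$. Since $X$ spans $\mathbb C^{n+1}$, the cone $K$ contains a positive definite matrix. By conic duality, the sums just described form the dual cone of $K$. Hence strong duality for every $f_0$ is equivalent to $K=K(X)$.

As $K$ spans $\{M_1,\dots,M_m\}^\perp$, this equality says that condition 1 holds and $X$ is exact. Now apply Theorem 2.1. □

The same argument shows that a spanning cone $X$ is exact if and only if every Hermitian form nonnegative on $X$ is positive semidefinite modulo $\mathcal I(X)$.

### 2.2 Sections and projections

For $0\ne z\in X$, let $X_z$ be the closure of the image of $X$ modulo $\mathbb Cz$. Call $z$ a *manifold point* if $X$ is a smooth manifold near $z$. Such points are dense in a nonzero algebraic cone.

**Lemma 2.1.** *Let $X$ be an exact cone spanning $V$.*

(i) *$X$ is the zero set of $\mathcal I(X)$, and its intersection with any complex subspace is exact.*

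(ii) *$X_z$ is exact, and $\mathcal I(X_z)=\{A\in\mathcal I(X):Az=0\}$.*

(iii) *Let $z$ be a manifold point whose tangent space $T_z$ has real codimension $c$. Then the equations $\mathcal I(X)$ have Jacobian rank $c$ at $z$, and $\dim\mathcal I(X_z)=\dim\mathcal I(X)-c$. The point $z$ lies on exactly one component, which has codimension $c$. The image of $T_z$ lies in the closure of the image of that component.*

**Proof:** (i) If $Z=\sum z_kz_k^*$, then each $z_k$ lies in the range of $Z$. This gives both claims.

(ii) A form nonnegative on $X_z$ pulls back to a form $B$ that is nonnegative on $X$ and has $Bz=0$. Write $B=G+A$ with $G\succeq0$ and $A\in\mathcal I(X)$. Then $G(z)=0$, so $Gz=Az=0$, and the decomposition descends to the quotient.

(iii) Let $\|z\|=1$. Each vector $Az$ with $A\in\mathcal I(X)$ is real-orthogonal to $T_z$. Conversely, let $v$ be real-orthogonal to $T_z$. Since $T_z\supset\mathbb Cz$, we have $v^*z=0$. The form $vz^*+zv^*$ vanishes to second order on $X$ along $\mathbb Cz$. By compactness,
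$$B=vz^*+zv^*+C(I-zz^*)$$
is nonnegative on $X$ for large $C$. Writing $B=G+A$ as in (ii) gives $Az=v$. This proves the rank and dimension formulas.

The complexified equations therefore define a smooth variety at $z$, which gives the statement about components. The last claim holds because tangent vectors are limits of secants through $z$. □

### 2.3 Examples

**Example 1.** Suppose that $f_1(\tilde z),f_2(\tilde z)>0$, and replace $f_j\ge0$ by $f_j(z)=|s_j|^2$. The new feasible set lies in no hyperplane. Let $(d;\sigma;0)$ solve the two homogenized equations. Then for some $\beta_j\in\mathbb C$,
$$f_j(\tilde z+ud)=f_j(\tilde z)+2\Re(u\beta_j)+|u|^2|\sigma_j|^2 .$$
Let $u\to\infty$ along a ray on which both $\Re(u\beta_j)\ge0$, and choose $s_j$ with the phase of $u\sigma_j$. This shows that $(d;\sigma;0)\in X$.

Thus $X$ is the whole zero set of the two forms, and $K=K(X)$ by the proof of Lemma A.1(a). The diagonal entries belonging to $s_j$ force $\alpha_j\ge0$. This recovers [4, Theorem 2.2]. For more inequalities, the same substitution turns Theorem 2.2 into a sufficient condition.

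**Example 2.** In $\mathbb C^4$ impose $\Im(z_j\bar z_k)=0$ for $j\le2<k$. The zero set has the three basic components $\mathbb C^2\oplus0$, $\mathbb C\mathbb R^4$ and $0\oplus\mathbb C^2$. They form a path, and the union of two adjacent components is a gluing, hence exact.

The whole set is not exact. For a nonreal $A\succ0$, the matrix $\begin{pmatrix}A&I\\I&A^{-1}\end{pmatrix}$ lies in $L(X)$. Its range $\{(Av;v)\}$ meets $X$ only in $0$, because $\Im A$ is invertible. Theorem 3.1 describes this obstruction in general.

## 3 Reduction to Irreducible Cones

Throughout this section, $X_1,\dots,X_r$ are the components of an algebraic cone $X$, and $V_i=\operatorname{span}X_i$.

**Definition 3.1.** A *junction tree* is a tree on the components, with a real subspace $T_e\subset X_i\cap X_j$ for each edge $e=ij$. The unions $X',X''$ of the components on the two sides of $e$ must satisfy
$$X'\cap X''=\mathbb CT_e,\qquad \operatorname{span}X'\cap\operatorname{span}X''=\operatorname{span}T_e .$$
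An edge is full or thin according to $T_e$, and we put $P_e=P(T_e)$.

Consider a path from $X_a$ to $X_b$, $a\ne b$, with first edge $e$ and last edge $f$. It is *obstructed* if all its edges are thin, $X_a$ is not real modulo $P_e$, and $X_b$ is not real modulo $P_f$.

**Theorem 3.1 (Decomposition).** *An algebraic cone is exact if and only if its components are exact and it has a junction tree with no obstructed path. In that case it is obtained from its components by gluings.*

The proof is given at the end of Section 3.3.

### 3.1 Gluing

**Lemma 3.1.** *A gluing $X=X'\cup X''$ is exact if and only if $X'$ and $X''$ are exact.*

**Proof:** Let $V',V''$ be the two spans and $W=\operatorname{span}T$. Write $V''=W\oplus\mathbb C^s$, so that $X$ spans $V'\oplus\mathbb C^s$.

If $T$ is thin, we can choose the complement so that
$$X''\subset\mathbb C(T\oplus\mathbb R^s).\tag{1}$$
Indeed, $V''/P(T)$ has a conjugation $\sigma$ that maps each point in the image of $X''$ to a multiple of itself. On $T/P(T)$, real independence implies complex independence, and the dimension is at least two. By additivity, $\sigma$ acts there as a single unimodular scalar. After dividing $\sigma$ by this scalar, its fixed space contains $T/P(T)$, which gives (1).

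Let $Z\in L(X)$ be positive semidefinite, and write $Z=Z'+Z''$ with $Z'\in L(X')$ and $Z''\in L(X'')$. In blocks corresponding to $V'\oplus\mathbb C^s$, put
$$S=\begin{pmatrix}Z_{12}Z_{22}^\dagger Z_{21}&Z_{12}\\Z_{21}&Z_{22}\end{pmatrix}.$$
Then $S\succeq0$, $Z-S\succeq0$, and the range of $S$ meets $V'$ only in $0$.

We claim that $S-Z''\in L(\mathbb CT)$. For full $T$, this holds because the difference is supported on $W$. For thin $T$, (1) shows that $Z_{22}$ is real, that the columns of $Z_{12}$ lie in $T$, and that $Z''_{11}\in L(\mathbb CT)$; the claim follows. Consequently $S\in L(X'')$ and $Z-S\in L(X')$. So $X$ is exact if $X'$ and $X''$ are.

Conversely, let $X$ be exact. Since $X''\cap W=\mathbb CT$, we have $X'=X\cap V'$, which is exact. For a positive semidefinite $Z\in L(X'')$, take $Z'=0$ above. The rank-one terms of $S$ come from $X\setminus V'\subset X''$. Also $Z-S\in L(\mathbb CT)$, and $\mathbb CT$ is exact by Lemma A.1. Hence $Z\in K(X'')$. □

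### 3.2 Projection from a component

Let $X$ be exact, and let $z\in X_1$ be a manifold point of $X$. Let $\pi$ be the projection modulo $\mathbb Cz$, and let $\hat X_i$ be the Zariski closure of $\pi X_i$. Then $X_z=\bigcup\hat X_i$.

**Lemma 3.2.** *If $y\in X$ and $\pi y\in\hat X_j$, then $y\in X_j\cup X_1$.*

**Proof:** For $A\in\mathcal I(X)$ we have
$$A(w+sz)=A(w)+2\Re(\bar s\,z^*Aw).\tag{2}$$
Suppose that some $s\ne0$ satisfies $\Re(\bar s\,z^*Ay)=0$ for all $A$. Then the real span of $y$ and $sz$ lies in $X$. This span is irreducible and contains $sz$, so it lies in $X_1$.

Otherwise, identify the quotient with a complement of $\mathbb Cz$. Two of the equations $A(w+sz)=0$ then determine $s$ as a rational function $s(w)$ that is regular at $\pi y$. The map $w\mapsto w+s(w)z$ inverts $\pi|_X$ wherever it is defined. It sends a Zariski dense subset of $\hat X_j$ into $X_j$, and hence also sends $\pi y$ into $X_j$. Thus $y\in X_j$. □

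It follows that the $\hat X_i$ with $i\ne1$ are distinct components of $X_z$. The set $\hat X_1$ is one more component unless $\hat X_1\subset\hat X_j$ for some $j\ne1$. In that case we say that $X_1$ is *absorbed* by $X_j$.

**Lemma 3.3.** *Distinct components of an exact cone have distinct spans.*

**Proof:** Take a counterexample spanning a space $V$ of least dimension. By Lemma 2.1(i) we may assume $V_1=V_2=V$. Both $\hat X_1$ and $\hat X_2$ span $\pi V$, so by minimality $X_1$ is absorbed.

By Lemma 2.1(iii), $\hat X_1$ is then nowhere dense in $X_z$. The image of $\bigcup_{i\ne1}X_i$ is closed, since this cone does not contain $z$. So this image is all of $X_z$.

Write $T_z=\mathbb Cz\oplus T_0$. For $t\in T_0$ and $A\in\mathcal I(X)$ we have $z^*At=i\beta_A(t)$ with $\beta_A$ real and linear. Since $\pi t\in X_z$ has a preimage in $X$, (2) gives a real number $\sigma(t)$ with
$$A(t)=-2\sigma(t)\beta_A(t)\quad\text{for all }A\in\mathcal I(X).$$
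If some $\beta_A\neq0$, then $A|_{T_0}$ vanishes on $\ker\beta_A$ and is divisible by $\beta_A$. So $\sigma$ may be taken linear. If all $\beta_A=0$, take $\sigma=0$.

The real subspace $U_1=\mathbb Rz+\{t+i\sigma(t)z:t\in T_0\}$ lies in $X$, hence in $X_1$. Comparing dimensions gives $X_1=\mathbb CU_1$. By symmetry, $X_2=\mathbb CU_2$ for a real subspace $U_2$.

Since $U_1$ spans $V$, every $A\in\mathcal I(X)$ annihilates $P(U_1)$. So $X$ and each of its components are invariant under translation by $P(U_1)$. In particular $z\notin P(U_1)$.

Write $z=x+iy$ with $x,y\in U_2$. The forms in $\mathcal I(X)$ vanish on $\mathbb Rx+\mathbb Ry$ and at $x+iy$, hence on $\mathbb Cx+\mathbb Cy$. This complex subspace contains $z$, so it lies in $\mathbb CU_1$, and therefore in $\mathbb Cz+P(U_1)$. Thus $x$ or $y$ equals $\lambda z$ modulo $P(U_1)$ for some $\lambda\ne0$. This gives $z\in X_2$, a contradiction. □

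Now choose $X_1$ with $\dim V_1$ maximal. Call a manifold point $z\in X_1$ a *good center* if $z\notin V_i$ for all $i\ne1$. By Lemma 3.3, good centers are Zariski dense in $X_1$. For a good center, $\pi$ is injective on each $V_i$ with $i\ne1$, and $\hat X_i=\pi X_i$.

**Lemma 3.4.** *If $z$ is a good center and $X_1$ is absorbed by $X_j$, there is a real subspace $T$ with*
$$X_1\cap X_j=\mathbb CT,\qquad V_1\cap V_j=\operatorname{span}T,\qquad\hat X_1=\pi(\mathbb CT).$$

**Proof:** Since $\pi T_z\subset\hat X_1\subset\pi X_j$, we have $T_z=\mathbb Cz\oplus T$ for a real subspace $T\subset X_j$. By (2), $\mathbb Rz\oplus T\subset X$. Comparing dimensions gives $X_1=\mathbb C(\mathbb Rz\oplus T)$. The three identities follow from $z\notin V_j$. □

### 3.3 The tree of components

**Lemma 3.5.** *Every exact cone has a junction tree.*

**Proof:** Consider orderings of the components in which each $X_i$ after the first satisfies, for some real subspace $T_i$,
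$$X_i\cap\bigcup_{k\text{ earlier}}X_k=\mathbb CT_i,\qquad V_i\cap\sum_{k\text{ earlier}}V_k=\operatorname{span}T_i .\tag{3}$$
A junction tree gives such an ordering starting at any chosen component: list parents before children. Conversely, given (3), the irreducible set $T_i$ lies in one earlier component, to which we attach $X_i$. By (3), this changes neither intersection across an older edge, so the result is a junction tree.

We use induction on the dimension of the span. Project from a good center, and order the components of $X_z$ as in (3). Start with $\hat X_1$, or with $\hat X_j$ if $X_1$ is absorbed by $X_j$. Give $X$ the same ordering, inserting $X_1$ right after $X_j$ in the absorbed case. Lemma 3.4 gives (3) for this inserted component.

For every later $X_i$, lift the corresponding real subspace through the isomorphism $V_i\to\pi V_i$. The second identity in (3) lifts because the earlier spans contain $z$. The first lifts by Lemma 3.2, because $X_1$ is among the earlier components. □

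**Lemma 3.6.** *Let $Y$ be a cone and $P\subset\operatorname{span}Y$ a complex subspace.*

(i) *Suppose that $Y$ is real modulo $P$. If the image modulo $P$ of a real subspace $T\subset Y$ spans at least two dimensions, then $P(T)\subset P$.*

(ii) *Suppose that $Y$ is irreducible and $P$ has codimension at least three in its span. Let $z_1,z_2\in Y$ be independent modulo $P$. If $Y$ is real modulo each $P+\mathbb Cz_k$, then it is real modulo $P$.*

**Proof:** (i) For $t\in T$ and $u\in P(T)$ we have $\mathbb Ct+\mathbb Cu\subset Y$. If $u\notin P$, we can choose $t$ so that this plane stays two-dimensional modulo $P$. But a set $\mathbb CR$ with $R\cap iR=0$ contains no complex plane.

(ii) Let $E_k$ be the space of linear forms on $\operatorname{span}Y$ that vanish on $P+\mathbb Cz_k$. It has a basis whose members satisfy $\ell=\rho_k\bar\ell$ on $Y$, for one unimodular rational function $\rho_k$.

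Conjugating coefficients in this basis defines an antilinear involution $\sigma_k$ of $E_k$ with $\ell=\rho_k\overline{\sigma_k\ell}$. The forms $\ell$ and $\sigma_k\ell$ have the same zeros in $Y$. So both involutions preserve $E_1\cap E_2$, which is nonzero.

An eigenvector of $\sigma_2\sigma_1$ on this space shows that $\rho_1/\rho_2$ is constant. Multiplying one basis by a unimodular scalar makes $\rho_1=\rho_2$. The two bases then have a common phase on $Y$, up to sign, and together they span all forms vanishing on $P$. □

**Lemma 3.7.** *A junction tree of an exact cone has no obstructed path.*

**Proof:** Take a counterexample whose span has least dimension, with ends $X_a,X_b$ and end edges $e,f$. Project from a good center $z\in X_1$. Each $T_g$ lies in a component other than $X_1$, so $\pi$ is injective on its span, and thin edges stay thin.

We can choose $z$ so that $\hat X_a$ is not real modulo $\pi P_e$ and $\hat X_b$ is not real modulo $\pi P_f$. For an end other than $X_1$ this is automatic. If, say, $a=1$, it follows from Lemma 3.6(ii). The codimension hypothesis holds there because $T_e$ is thin and does not span $V_1$.

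The two identities of Definition 3.1 survive the projection. The first survives by Lemma 3.2, and the second because $z$ lies in the span of one side. If $X_1$ is not absorbed, we therefore have a smaller counterexample.

Suppose that $X_1$ is absorbed by $X_j$. Let $g$ be the first edge from $X_1$ toward $X_j$, and let $X_k$ be its other end. By Lemma 3.4 and the inclusion $X_1\cap X_j\subset\mathbb CT_g$,
$$\hat X_1=\pi(\mathbb CT_g)\subset\hat X_k.\tag{4}$$
Contracting $g$ gives a junction tree of $X_z$. The path remains obstructed unless one of its ends or end edges is affected. Up to symmetry there are two such cases.

*Case I: $a=1$.* By (4), $\hat X_1$ is real modulo $\pi P_g$, so $g\ne e$. The new end $\hat X_k$ contains $\hat X_a$, and hence is not real modulo $\pi P_e$.

*Case II: $g=e$ and $k=a$.* By the argument of Case I we have $b\ne1$, so $X_1$ is interior to the path. The new first edge $e'$ satisfies $\pi T_{e'}\subset\pi(\mathbb CT_e)$ by (4). Suppose that $\hat X_a$ were real modulo $\pi P_{e'}$. Lemma 3.6(i), applied to $\pi T_e\subset\hat X_a$, gives $\pi P_e\subset\pi P_{e'}$. Applied next to $\pi T_{e'}\subset\pi(\mathbb CT_e)$, it gives the reverse inclusion. Then $\hat X_a$ is real modulo $\pi P_e$, which is false.

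In both cases the new path is obstructed, contradicting minimality. □

**Proof of Theorem 3.1:** By Lemmas 3.5 and 3.7, an exact cone has a junction tree with no obstructed path.

Consider any such tree with at least two vertices. If it has a full edge, the two sides of that edge form a gluing. Otherwise the path between two leaves is thin, so one of these leaves is real modulo the $P_e$ of its edge. That leaf and the rest form a gluing.

Each side inherits a junction tree with no obstructed path. Induction on the number of components, together with Lemma 3.1, proves both directions. □

## 4 The Irreducible Case

**Theorem 4.1.** *Every irreducible exact cone is basic.*

Let $X$ be irreducible and exact, spanning $\mathbb C^N$, and put $\mathcal I=\mathcal I(X)$. We assume $\dim\mathcal I\ge3$, since otherwise $X$ is of type (a). We project until only one or two equations remain, find a combination of them of rank two, and study how it depends on the centers.

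### 4.1 Repeated projections

For generic centers $z_1,z_2,\ldots\in X$, let $X^j$ be the cone obtained by projecting from the first $j$. It is irreducible and exact, with equations
$$\mathcal I^j=\{A\in\mathcal I:Az_1=\dots=Az_j=0\}.$$
Let $c_j$ be its real codimension, and let $p$ be the last index with $c_p>0$.

Let $\Gamma^j$ be the complex Zariski closure of $X^j$, and let $g$ be the complex codimension of $\Gamma=\Gamma^0$. The complexification $X^j_{\mathbb C}$ is the complex Zariski closure of $\{(z,\bar z):z\in X^j\}$. It dominates $\Gamma^j$, so at a generic point the tangent space of $X^j$ spans that of $\Gamma^j$.

**Lemma 4.1.**

(i) *$\dim\mathcal I^j=c_j+\dots+c_p$, and $c_j-c_{j+1}\in\{1,2\}$ for $j\le p$. In particular $c_p\le2$ and $p\ge1$.*

(ii) *$g\le p$. If $g=p$, then for $j\le p$ we have $c_j=c_p+2(p-j)$, and $\Gamma^j$ has minimal degree.*

(iii) *If $c_p=2$, then $\mathcal I$ is spanned by the spaces $\mathcal I^p$ belonging to generic tuples of centers.*

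**Proof:** (i) The dimension formula is Lemma 2.1(iii). Clearly $0\le c_j-c_{j+1}\le2$. If $c_j=c_{j+1}$, then $X^j$ is the whole preimage of $X^{j+1}$. Then $\mathcal I^j=\mathcal I^{j+1}$, so $c_j=0$.

(ii) The projection of a nonlinear irreducible variety from a generic point of it is generically finite. So $\Gamma^j$ has codimension $\max(g-j,0)$, and the real codimension of $X^j$ in $\Gamma^j$ is constant for $j\le g$.

This codimension is positive for $j\le p$. Otherwise $X^j_{\mathbb C}=\Gamma^j\times\overline{\Gamma^j}$, which forces $\mathcal I^j=0$. Since $c_{p-1}\le4$, the variety $\Gamma^{p-1}$ has codimension at most one. Hence $g\le p$, and the formula for $c_j$ follows when $g=p$.

Let $g=p$. By Lemma 2.1(iii), $X^j_{\mathbb C}$ is a component of the solution set of the bilinear equations $w^TAz=0$, $A\in\mathcal I^j$. By the bilinear form of (2), these equations are affine along the fibers of the projection to $X^{j+1}_{\mathbb C}$. So $X^j_{\mathbb C}$ is generically an affine bundle over $X^{j+1}_{\mathbb C}$. For $j<p$ the dimensions agree, and the projection is birational. In the same way, $X^p_{\mathbb C}$ is generically a vector bundle over the linear space $\Gamma^p$.

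The function field of $X_{\mathbb C}$ is therefore purely transcendental over that of $\Gamma^p$. The function field of $\Gamma$ is an intermediate algebraic extension, so $\Gamma\to\Gamma^p$ is birational. Each of the $p$ projections then lowers the degree by exactly one, and $\deg\Gamma^j=p-j+1$.

(iii) Let $A_1,A_2$ be a basis of $\mathcal I^p$, and put $\ell_k(y)=z_{p+1}^*A_ky$. These forms are independent over $\mathbb R$, because $\mathcal I^{p+1}=0$. The nonzero Hermitian form $\Im(\ell_1\bar\ell_2)$ annihilates $z_1,\dots,z_{p+1}$, so it does not vanish on $X$. Hence $A\mapsto z_{p+1}^*Az_{p+2}$ is injective on $\mathcal I^p$.

Apply this to all choices of $p$ centers among $p+2$ generic points. The entries $z_i^*Az_j$ show that the resulting spaces form a direct sum of dimension $(p+1)(p+2)$. By (i), this number is at least $\dim\mathcal I$. □

### 4.2 Equations of rank two

A *relation* on an irreducible spanning cone $Y$ is a nonzero form
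$$\omega(y,y')=\ell_1(y)\overline{h_2(y')}-\ell_2(y)\overline{h_1(y')},$$
with $\ell_k,h_k$ linear, such that $\omega(y,y)=0$ on $Y$. By irreducibility, each of the pairs $\ell_1,\ell_2$ and $h_1,h_2$ is independent.

The relation is *singular at* $z$ if all four forms vanish at $z$. It is *real* if we can take $h_k=\ell_k$. It is *free* if neither $\{\ell_1=\ell_2=0\}$ nor $\{h_1=h_2=0\}$ contains a hypersurface of the complex Zariski closure of $Y$.

The *ratio* of $\omega$ is the rational function $\rho=\ell_1/\bar h_1=\ell_2/\bar h_2$ on $Y$. It is determined up to a constant factor, because
$$\rho(y)/\rho(y')=-\omega(y,y')/\omega(y',y).\tag{5}$$

Let $E_\rho$ be the space of linear forms $\ell$ such that $\ell=\rho\bar h$ on $Y$ for some linear $h$. Generic points impose independent conditions on $E_\rho$. Hence
$$\text{a relation of ratio }\rho\text{ singular at }q\text{ generic points exists}\iff\dim E_\rho\ge q+2.\tag{6}$$
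In particular, $\dim E_\rho\le p+2$ on $X$.

If $|\rho|=1$, then $\ell\mapsto h$ is an antilinear involution of $E_\rho$. A basis of fixed forms gives a matrix $F$ with $Fy\in\mathbb C\mathbb R^{\dim E_\rho}$ for all $y\in Y$.

**Lemma 4.2.** *Up to constant factors, the free relations on $Y$ have at most countably many ratios.*

**Proof:** Regard $\rho$ as a rational section of $\mathcal O(1,-1)$ on the normalization of the image of $Y_{\mathbb C}$ in $\mathbb P^{N-1}\times\mathbb P^{N-1}$. Both $\ell_k$ vanish on each prime divisor of zeros of $\rho$, and both $\bar h_k$ vanish on each prime divisor of poles.

By freeness, one of the two projections maps each such divisor to a set of codimension at least two in its image. Only finitely many prime divisors have this property, since they lie in the proper closed set where the fiber dimension jumps. So there are countably many possible divisors of $\rho$. On a normal projective variety, the divisor determines the section up to a constant. □

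**Lemma 4.3.** *For generic centers $z_1,\dots,z_p$ there is a relation on $X$ singular at all of them. If $g=p$, it can be chosen real.*

**Proof:** The forms in $\mathcal I^p$ vanish on the tangent space $T$ of $X^{p-1}$ at $z_p$. We need a complex combination of them that has rank two.

If $g<p$, then $T$ spans the whole space. The forms are then skew matrices of size $c_{p-1}\le c_p+2$. If the size is at most three, any nonzero one has rank two. If the size is four, then $\dim\mathcal I^p=2$, and the Pfaffian vanishes on some nonzero complex combination.

If $g=p$, then $T$ spans a hyperplane $H$ and has real codimension $c_p\le2$ in it. The Hermitian forms on $H$ vanishing on $T$ make up a space of dimension $c_p-1<\dim\mathcal I^p$. So some nonzero $A\in\mathcal I^p$ vanishes on $H$, and thus has the form $\Im(\ell_1\bar\ell_2)$. □

### 4.3 Proof of Theorem 4.1

Choose the relation $\omega$ of Lemma 4.3 as a semialgebraic function of the centers. Let $X^{(i)}$ be the projection of $X$ from all centers except $z_i$. Then $\omega$ is also a relation on $X^{(i)}$.

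By semialgebraicity, there is a product $B=B_1\times\dots\times B_p$ of nonempty connected open sets of manifold points with three properties. Its tuples are generic in every order, $\omega$ is continuous on $B$, and for each $i$ the relation $\omega$ is free on $X^{(i)}$ either throughout $B$ or nowhere in $B$.

**Case I: $\omega$ is free on every $X^{(i)}$.** When only $z_i$ varies, the ratio takes countably many values up to constants, by Lemma 4.2. By (5) it varies continuously, so it is constant. Hence a single ratio $\rho$ serves for all of $B$.

By (6), $E_\rho$ has dimension $a=p+2$. So $Fz=\rho\,\overline{Gz}$ on $X$, for $a\times N$ matrices $F,G$ of rank $a$.

Suppose that $|\rho|$ is not constant. The conjugate of a relation of ratio $\rho$ has ratio $1/\bar\rho$, so the two relations are independent. Thus $c_p=2$, and these two relations span $\mathcal I^p\otimes\mathbb C$. By Lemma 4.1(iii), $\mathcal I\otimes\mathbb C$ is spanned by the $2\times2$ minors of $(Fz,\overline{Gz})$ and their conjugates. So $X$ is of type (c).

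Otherwise we may take $|\rho|=1$ and $G=F$. Then $X\subset\mathbb CU$, where $U=\{z:Fz\in\mathbb R^a\}$. Let $F_1$ be the first row of $F$, and let $Y\subset X\cap U$ be the Zariski closure of $\{\overline{F_1z}\,z:z\in X\}$. It is an irreducible real cone of dimension $\dim X-1$. Its codimension in $U$ is therefore $\kappa=c_0-p-1$, and $\kappa\le p+1$.

If $\Im\ell$ vanishes on $Y$, then $\ell=\rho\bar\ell$ on $X$, so $\ell$ is a real combination of the rows of $F$. Hence $Y$ spans $U$ over $\mathbb R$.

By Lemma 4.1(i), $c_j\ge(p+1-j)+\max(\kappa-j,0)$. Summing gives
$$\dim\mathcal I\ge\binom a2+\binom{\kappa+1}2 .$$
Restriction to $U$ has a kernel of dimension $\binom a2$. So $\mathcal I$ yields at least $\binom{\kappa+1}2$ independent quadrics through $Y$. By Theorem B.1, $Y$ has minimal degree, these are all the quadrics through it, and they cut it out. Thus $X=\mathbb CY$ is of type (d).

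**Case II: $\omega$ is nowhere free on some $X^{(i)}$, say $X^{(1)}$.** Then $g=p$, since a subspace of codimension two contains no hypersurface of a linear space. So $\omega$ is real, and $\ell_1/\ell_2$ is real on $X$.

By Lemma 4.1(ii), the complex closure of $X^{(1)}$ is an irreducible quadric. It contains $\{\ell_1=\ell_2=0\}$, so it has rank three or four. By Theorem B.1, $\Gamma$ is a scroll or a cone over the Veronese surface.

Write the quadric as the determinant of a $2\times2$ matrix of linear forms. Each subspace of codimension two in it is the zero set of a combination of the rows or of the columns. Therefore:

$(*)$ *the quotient of the entries of a row, or of a column, takes its values on $X$ in a circle of the Riemann sphere.*

Suppose that $\Gamma$ is a Veronese cone. Then $p=3$, and six of the coordinates are the products $y_iy_j$ with $y\in\mathbb C^3$. The quadric is $\det(\phi_k\psi_l)$, where $\phi_1,\phi_2$ are linear forms vanishing at $y(z_2)$ and $\psi_1,\psi_2$ vanish at $y(z_3)$.

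Let $Y\subset\mathbb C^3$ be the Zariski closure of the image of $X$ under the linear map $z\mapsto y_1y$. By $(*)$, for all $z$ in an open subset of $X$, the cone $Y$ has a real relation singular at $y(z)$. These relations are free. By Lemma 4.2, Baire's theorem and (6), we have $y\in\mathbb C\mathbb R^3$ in a suitable basis. Then all six coordinates lie in one space $E_\rho$, which contradicts $\dim E_\rho\le p+2=5$.

So $\Gamma$ is a scroll, with coordinates $(t^iw_j)_{0\le i\le a_j}$ and $D=\sum a_j=p+1$. Put $Gz=(t^iw_j)_{i<a_j}$ and $Fz=(t^{i+1}w_j)_{i<a_j}$. Let $\phi,\psi$ span the linear forms on $\mathbb C^D$ that vanish at $Gz_2,\dots,Gz_p$. The quadric is
$$\phi(Fz)\psi(Gz)-\psi(Fz)\phi(Gz)=0 .$$
By $(*)$, either $t$ or $\phi(Gz)/\psi(Gz)$ takes its values in a circle. If $p=1$, transposing the matrix reduces the second possibility to the first. If only one $a_j$ is positive, the two functions differ by a Möbius transformation. Two subcases remain.

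**Case II(a): $t$ takes its values in a circle.** A Möbius change of $t$ is induced by a linear change of coordinates, so we may assume that $t$ is real on $X$. Then $X$ lies in the cone $S$ of type (b) with $Q=0$.

We have $\dim\mathcal I(S)=D^2$ (see Appendix A), and $\dim\mathcal I=D(D-1+c_p)$ by Lemma 4.1. If $c_p=1$, then $X=S$.

If $c_p=2$, then $X$ corresponds to an irreducible real hypersurface in the variables $(t,w)\in\mathbb R\times\mathbb C^r$. Its ideal is generated by a real polynomial $q$, which divides the restriction of every $A\in\mathcal I$. So $q$ has bidegree $(0,0)$ or $(1,1)$ in $(w,\bar w)$. The first is impossible, since $t$ is not constant on $X$. Hence $q=w^*Q(t)w$.

The space $\mathcal I/\mathcal I(S)$ has dimension $D$. It consists of all products $\lambda(t)Q(t)$, with $\lambda$ a real polynomial, such that $\deg(\lambda Q_{jk})\le a_j+a_k$ for all $j,k$. Therefore $\deg Q_{jk}\le a_j+a_k-D+1$, and $\lambda$ ranges over the polynomials of degree at most $D-1$. So $X$ is of type (b).

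**Case II(b): $t$ does not take its values in a circle, $p\ge2$, and at least two $a_j$ are positive.** The closure $\Gamma_0$ of $G\Gamma$ has projective dimension at least two. Generic $p-1$ points of $\Gamma_0$ span a generic subspace of codimension two in $\mathbb C^D$, and such a subspace contains no hypersurface of $\Gamma_0$.

Hence the real relations that $(*)$ gives on the Zariski closure of $GX$ are free for generic tuples. By Lemma 4.2, Baire's theorem and (6),
$$GX\subset\mathbb C\mathbb R^D$$
in a suitable basis. So $\Gamma_0$ is defined over $\mathbb R$, and the real codimension of $GX$ in $\Gamma_0$ is at least the projective dimension of $\Gamma_0$.

On the other hand, $G:\Gamma\to\Gamma_0$ is a submersion at generic points of $X$, and $X$ has codimension $c_p\le2$ in $\Gamma$. Therefore $c_p=2$ and $\Gamma_0$ is a projective surface.

Suppose that $p=2$. Then $X$ lies in the preimage of $\Sigma_1$ under $z\mapsto(Fz;Gz)$. Take $\phi,\psi$ real, and put $H=F-t(z_1)G$, which is surjective. The form $\Im\big(\phi(Hz)\overline{\psi(Hz)}\big)$ vanishes on this preimage and annihilates $z_1$ and $z_2$. Exchanging the two centers gives an independent form, because $Gz_1$ and $Gz_2$ are not proportional. These two forms span $\mathcal I^2$. By Lemma 4.1(iii), all of $\mathcal I$ vanishes on the preimage, which therefore equals $X$.

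Suppose that $p\ge3$. Then exactly two $a_j$ are positive, and $\Gamma_0$ is a surface scroll of degree $p-1\ge2$, ruled by the lines $t=\text{const}$. If conjugation preserved this ruling, it would act on the $t$-line as an antiholomorphic involution fixing $t(X)$. Then $t(X)$ would lie in a circle, contrary to assumption.

So $\Gamma_0$ has two rulings. It is therefore a smooth quadric, the positive $a_j$ are $a_1=a_2=2$, and conjugation exchanges the rulings. After a linear change of $(w_1,w_2)$, its real points are those where $(w_1,w_2)$ is proportional to $(1,\bar t)$. Thus $X$ lies in the preimage of $\Sigma_2$ under a surjective linear map. This preimage is irreducible of real codimension $8=c_0$, so it equals $X$.

In both situations $X$ is of type (e). □

## A Technical Results

**Lemma A.1.** *The cones $\mathbb CT$, for real subspaces $T$, and all basic cones are exact.*

**Proof:** We use three standard facts.

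- If $UU^*=U'U'^*$ and the matrices have equal size, then $U'=U\Theta$ for a unitary $\Theta$.
- An extreme ray of a semidefinite cone cut by $k$ equations has rank $\nu$ with $\nu^2\le k+1$. This is the dimension count of [15] for Hermitian matrices.
- If the range of an extreme ray contains a nonzero solution of the equations, then the ray has rank one.

Let $T=\mathbb R^b\oplus\mathbb C^k$. If $UU^*\in L(\mathbb CT)$ with $U$ square, its leading $b\times b$ block is real. So the first $b$ rows of $U\Theta$ are real for some unitary $\Theta$, and the columns of $U\Theta$ lie in $T$.

(a) The rank bound with $k\le2$ gives $\nu=1$.

(b) Let $S$ be the cone with $Q=0$. With $F,G$ as in Case II of Section 4.3, $S$ is defined by the condition that $Fz(Gz)^*$ be Hermitian. We follow Rantzer [16]. If $UU^*\in L(S)$, then $(F+iG)U=(F-iG)U\Theta$ for a unitary $\Theta$. Multiplying $U$ by a unitary matrix that diagonalizes $\Theta$ puts its columns in $S$. So $S$ is exact.

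Restriction to $S$ maps the Hermitian forms onto the Hermitian matrices of binary forms of degrees $a_j+a_k$. Hence
$$\dim\mathcal I(S)=(D+r)^2-\sum_{j,k}(a_j+a_k+1)=D^2 .$$

For general $Q$, the cone is defined by the forms whose restriction is $\lambda(\tau)Q(\tau)$, with $\lambda$ a real binary form of degree $D-1$. These span at most $D^2+D$ dimensions, so an extreme ray $Z$ has rank at most $D$. By repeatedly subtracting maximal rank-one terms, write $Z$ as a sum of at most $D$ matrices $zz^*$ with $z\in S$.

Group these terms by the point $[\tau]\in\mathbb{RP}^1$. Some $\lambda$ vanishes at all these points except any chosen one. So each group satisfies all the equations, and by extremality $Z$ is proportional to one group. For fixed $\tau$ only one equation remains, so $Z$ has rank one by (a).

(c) Let $Z=UU^*$ be extreme, with $U$ of full column rank. The equations say that $FU(GU)^*$ is symmetric. If $FUv=0$ or $GUv=0$ for some $v\ne0$, then $Uv$ is a solution.

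Otherwise, comparing ranges gives $\overline{GU}=FUC$ for a matrix $C$, and $C$ is symmetric. Takagi's factorization gives $v\neq0$ with $C\bar v\in\mathbb Cv$. Again $Uv$ is a solution.

(d) Since $\mathbb CU$ is exact, a positive semidefinite $Z\in L(\mathbb CY)$ equals $\sum y_ky_k^*$ with $y_k\in U$. Every quadratic form $q$ vanishing on $Y$ comes from $\mathcal I(\mathbb CY)$, so $\sum q(y_k)=0$. By Theorem B.2, $\sum y_k\otimes_{\mathbb R}y_k$ is a sum of tensor squares of points of $Y$. Now apply the real linear map $y\otimes y\mapsto yy^*$.

(e) The first fact above, after padding with zero columns, shows that linear preimages of exact cones are exact.

A matrix $Z\succeq0$ in $L(\Sigma_1)$ equals its partial transpose in the second factor. By Theorem B.3, $Z=\sum u_ku_k^*\otimes x_kx_k^*$. Averaging with the partial transpose replaces $x_kx_k^*$ by its real part, so $Z\in K(\Sigma_1)$.

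A matrix $Z\succeq0$ in $L(\Sigma_2)$ is the moment matrix of a functional on $\operatorname{span}\{t^i\bar t^j:i,j\le3\}$. This functional is nonnegative on $|q|^2$ for every $q$ of bidegree at most $(2,1)$ in $(t,\bar t)$. Every cubic in $t$ is a product $l_1l_2l_3$ of affine factors, and $|l_1l_2l_3|^2=|l_1l_2\bar l_3|^2$. So Theorem B.4 applies, and $Z\in K(\Sigma_2)$. □

## B Known Results

**Theorem B.1 (Castelnuovo, del Pezzo, Bertini; see [9, 18]).** *An irreducible complex projective variety of codimension $\kappa$, contained in no hyperplane, lies on at most $\binom{\kappa+1}2$ independent quadrics. Equality holds if and only if it has the minimal degree $\kappa+1$. Such a variety is cut out by quadrics. It is the whole space, a quadric, a cone over the Veronese surface (possibly with empty vertex), or a scroll. A scroll is the closure of $\{(t^iw_j)_{0\le i\le a_j}\}$, where $a_j\ge0$ and $\sum a_j=\kappa+1$.*

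**Theorem B.2 ([7, Theorem 1.1], dual form).** *Let $Y\subset\mathbb R^k$ be the spanning real cone of an irreducible variety of minimal degree with Zariski dense real points. Every real positive semidefinite matrix orthogonal to all quadratic forms vanishing on $Y$ is a sum of matrices $yy^T$ with $y\in Y$.*

**Theorem B.3 ([17]; see [13, Lemma 1.1]).** *A positive semidefinite matrix on $\mathbb C^2\otimes\mathbb C^3$ with positive semidefinite partial transpose is a sum of matrices $uu^*\otimes xx^*$.*

**Theorem B.4 ([13, Theorem 3.3]).** *Let a Hermitian linear functional on $\operatorname{span}\{t^i\bar t^j:i,j\le3\}$ be nonnegative on $|q|^2$ whenever $q$ has bidegree at most $(3,0)$ or at most $(2,1)$. Then it is a nonnegative combination of evaluations at points of $\mathbb C\cup\{\infty\}$, where evaluation at $\infty$ takes the coefficient of $|t|^6$.*

## References

[1] J. Agler, J. W. Helton, S. McCullough, and L. Rodman. Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra Appl.*, 107:101–149, 1988.

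[2] W. Ai, W. Liang, and J. Yuan. On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints. arXiv:2304.04174.

[3] C. J. Argue, F. Kılınç-Karzan, and A. L. Wang. Necessary and sufficient conditions for rank-one generated cones. arXiv:2007.07433.

[4] A. Beck and Y. C. Eldar. Strong duality in nonconvex quadratic optimization with two quadratic constraints. CCIT Report 546, Technion, 2005.

[5] G. Blekherman, R. Sinn, G. G. Smith, and M. Velasco. Sums of squares and quadratic persistence on real projective varieties. *J. Eur. Math. Soc.*, 24, 2022.

[6] G. Blekherman, R. Sinn, and M. Velasco. Do sums of squares dream of free resolutions? *SIAM J. Appl. Algebra Geom.*, 1:175–199, 2017.

[7] G. Blekherman, G. G. Smith, and M. Velasco. Sums of squares and varieties of minimal degree. *J. Amer. Math. Soc.*, 29:893–913, 2016.

[8] D. Eisenbud, M. Green, K. Hulek, and S. Popescu. Small schemes and varieties of minimal degree. *Amer. J. Math.*, 128:1363–1389, 2006.

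[9] D. Eisenbud and J. Harris. On varieties of minimal degree (a centennial account). *Proc. Sympos. Pure Math.*, 46:3–13, 1987.

[10] A. L. Fradkov and V. A. Yakubovich. The S-procedure and the duality relation in convex quadratic programming problems. *Vestnik Leningrad. Univ.*, (1):81–87, 1973.

[11] J.-P. Gabardo. Trigonometric moment problems for arbitrary finite subsets of $\mathbb Z^n$. *Trans. Amer. Math. Soc.*, 350:4473–4498, 1998.

[12] R. Hildebrand. Spectrahedral cones generated by rank 1 matrices. arXiv:1409.4781.

[13] R. Hildebrand. Semi-definite representations for sets of cubics on the 2-sphere. arXiv:2103.13270.

[14] Y. Huang and S. Zhang. Complex matrix decomposition and quadratic programming. *Math. Oper. Res.*, 32:758–768, 2007.

[15] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23:339–358, 1998.

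[16] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.*, 28:7–10, 1996.

[17] S. L. Woronowicz. Positive maps of low dimensional matrix algebras. *Rep. Math. Phys.*, 10:165–183, 1976.

[18] F. L. Zak. Projective invariants of quadratic embeddings. *Math. Ann.*, 313:507–545, 1999.
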